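\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{Prop}[theorem]{Proposition}

\newcommand{\K}{\mathcal K}
\newcommand{\reals}{\mathbb R}
\newcommand{\interior}{\mathop{\rm int}}
\newcommand{\eps}{\varepsilon}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\g}{\mathbf g}
\newcommand{\h}{\mathbf h}
\newcommand{\e}{\mathbf e}
\newcommand{\s}{\mathbf s}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bS}{\mathbf S}
\newcommand{\bI}{\mathbf I}
\newcommand{\bM}{\mathbf M}

\title{An Interior-Point Method for Online Convex Optimization\\ with Logarithmically Many Newton Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
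\maketitle

\begin{abstract}
An algorithm is given for online convex optimization over a set that is specified by a $\vartheta$-self-concordant barrier. Its regret after $T$ rounds is $O(\sqrt{T+\vartheta\log T})$, and the coefficient of $\sqrt T$ can be brought arbitrarily close to the minimax one. During the entire game the algorithm evaluates the barrier and inverts a matrix only $O(\vartheta\log T)$ times; every other round costs one matrix-vector product. The best previous interior-point method has regret $O(\sqrt{T\log T})$, inverts $O(\sqrt{\vartheta T\log T})$ matrices, and consults the barrier in every round. For $T\ge\vartheta^2$, the new number of evaluations is shown to be optimal among deterministic algorithms. A variant has regret $O(\sqrt T)$ on every sub-interval. For this stronger guarantee, the necessary and sufficient number of evaluations is $\sqrt{\vartheta T}$ for large $T$, up to a power of $\log\vartheta$.
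\end{abstract}

\section{Introduction.}

Online gradient descent \cite{Zink} has the best possible regret for convex Lipschitz losses, but it may have to project onto the decision set in every round. Interior-point algorithms \cite{AHR08,HM,GM} avoid projections by keeping their steps inside the Dikin ellipsoid of a barrier function. Their expensive operations are evaluating the barrier and solving a linear system with its Hessian. In all of these algorithms, the number of such operations grows like a power of the number of rounds.

We show that logarithmically many suffice. Our algorithm stays in one Dikin ellipsoid for as long as it can, and there it takes steps that are slightly {\em longer} than the usual ones. An adversary who drives the player out of the ellipsoid must supply gradients that accumulate in some direction, and on such gradients the longer steps earn a profit. The player invests this profit in a heavier barrier, which makes the later ellipsoids harder to leave. The profits compound, whereas the total that can be earned in $T$ rounds is only linear in $T$. So the adversary can force only logarithmically many exits.

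\subsection{Formal problem statement}

\subsection*{Online convex optimization.}
Let $\K\subset\reals^n$ be a compact convex set with nonempty interior. In round $t=1,\ldots,T$ the player selects $\x_t\in\K$. The adversary then selects a convex function $f_t$, and the player pays $f_t(\x_t)$ and receives a subgradient $\g_t$ of $f_t$ at $\x_t$. The player is given $T$, a starting point $\x_1\in\interior\K$, and positive numbers $G$ and $\Delta$ such that, in the Euclidean norm,
\[ \|\g_t\|\le G \quad\mbox{for all $t$},\qquad \|\bu-\x_1\|\le\Delta\quad\mbox{for all $\bu\in\K$}. \]
In particular, $\Delta$ may be the diameter of $\K$.

\subsection*{Regret minimization.}
The regret on an interval $I\subseteq\{1,\ldots,T\}$ against $\bu\in\K$ is
\[ R_I(\bu)=\sum_{t\in I}[f_t(\x_t)-f_t(\bu)]~\le~\sum_{t\in I}\g_t^\top(\x_t-\bu). \]
We call the right-hand side the {\em linear regret}, and write $R(\bu)$ for the regret on the whole horizon. An algorithm is {\em adaptive} if its regret bound holds on every interval. If $\K$ is the ball of radius $\Delta$ around $\x_1$ and $n\ge3$, then no algorithm can guarantee regret below $G\Delta\sqrt T$ \cite{ABRT}.

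\subsection*{Computational efficiency.}
The set $\K$ is accessed through a $\vartheta$-self-concordant barrier $\beta$. An {\em evaluation} at $\y\in\interior\K$ returns the exact values of $\beta(\y)$, $\nabla\beta(\y)$ and $\nabla^2\beta(\y)$. We count evaluations and inversions of $n\times n$ matrices.

The starting point is arbitrary. It enters the bounds through a number $\sigma\ge0$ such that
\begin{equation}\label{eq:sigma}
 \nabla\beta(\x_1)^\top(\x_1-\bu)\le\sigma\quad\mbox{for all $\bu\in\K$}.
\end{equation}
The choice $\sigma=\Delta\|\nabla\beta(\x_1)\|$ is always valid. At the analytic center, that is, the minimizer of $\beta$, one may take $\sigma=0$, and near it $\sigma=4\vartheta$ (see Section~\ref{sec:prelim}). The bounds in the abstract are for $G=\Delta=1$ and $\sigma=O(\vartheta)$.

\subsection{Previous algorithms}

\subsection*{One linear system per round.}
Abernethy, Hazan and Rakhlin \cite{AHR08} brought self-concordant barriers to online learning as regularizers, and tracked the regularized leader with one Newton step per round. Hazan and Megiddo \cite{HM} proposed the update $\x_{t+1}=\x_t-\eta[\nabla^2\beta(\x_t)]^{-1}\g_t$. Their main theorem states that
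\[ R(\bu)\le 9\sqrt\vartheta\,G\Delta\sqrt{T\log T}+9(G\Delta)^{3/2}\sqrt T , \]
and they remark that the same order holds on sub-intervals. Their argument takes $G\Delta$ as the bound $\sigma$ in \eqref{eq:sigma}, so in our notation the estimate has the form $O(G\Delta\sqrt{T(\vartheta\log T+\sigma)})$.

\subsection*{Reusing the Hessian.}
The closest work to ours, and the strongest result in this setting that we know of, is the BARONS algorithm of Gatmiry and Mhammedi \cite{GM}, which builds on \cite{MG}. It adds a quadratic term to the barrier and keeps an old Hessian until the iterate has moved a constant distance in the local norm. When started at the analytic center, and for large enough $T$, it has regret $O(G\Delta\sqrt{T\log T})$ and inverts $O(\sqrt{\vartheta T\log T})$ Hessians \cite[Theorem 7]{GM}. It computes gradients of the barrier in every round, and its guarantee concerns the whole horizon only.

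\subsection*{Other kinds of access to the set.}
Algorithms based on a separation oracle \cite{GK,Mh} achieve regret of order $\sqrt T$, up to logarithms and factors that depend on the dimension or the shape of $\K$, with about $T$ calls. With a linear optimization oracle, dimension-free regret $O(\sqrt T)$ requires order $T^2$ calls \cite{Agg,WGKT}.

\subsection{The new contribution compared to previous work}

The table summarizes the upper bounds, for $G=\Delta=1$ and $\sigma=O(\vartheta)$, with constant factors omitted.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcccc}
\hline
 & Regret & Barrier evaluations & Inversions & Adaptive\\ \hline
\cite{HM} & $\sqrt{\vartheta T\log T}$ & $T$ & $T$ (linear systems) & yes\\
\cite{GM}, large $T$ & $\sqrt{T\log T}$ & $T\log T$ (gradients) & $\sqrt{\vartheta T\log T}$ & no\\
Theorem~\ref{thm:main} & $\sqrt{T+\vartheta\log T}$ & $\vartheta\log T$ & $\vartheta\log T$ & no\\
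Theorem~\ref{thm:adaptive} & $\sqrt{T+\vartheta\log^7T}$ & $\sqrt{\vartheta T}\log^{7/2}(2\vartheta)$ & $\sqrt{\vartheta T}\log^{7/2}(2\vartheta)$ & yes\\ \hline
\end{tabular}
\end{center}
Theorem~\ref{thm:main} replaces the product $T(\vartheta\log T+\sigma)$ in the bound of \cite{HM} by a sum. Its main point, however, is that the number of expensive operations drops from a power of $T$ to a logarithm, with no dependence on the dimension. Neither of our algorithms makes more than one evaluation in a round. Theorem~\ref{thm:lower} shows that, among deterministic algorithms with regret $O(\sqrt T)$, the first count is optimal for $T\ge\vartheta^2$ and the second is optimal up to the power of $\log\vartheta$.

The quadratic term and the reuse of Hessians are taken from \cite{GM}, and our potential function is modeled on that of Karmarkar \cite{Kar}. The fact that unconstrained gradient steps earn a reward quadratic in the sum of the gradients is also known; see \cite{MS}. The new ingredient is to lengthen the steps so that part of this reward is left over, and to convert the surplus into barrier weight. The tools borrowed for the other two theorems are credited where they are used.

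\section{Preliminaries.}\label{sec:prelim}

For a positive definite matrix $\bM$, let $\|\h\|_\bM=\sqrt{\h^\top\bM\h}$. We abbreviate $\|\h\|_{\nabla^2\beta(\y)}$ to $\|\h\|_\y$.

\subsection*{Self-concordant barrier.}
A convex $C^3$ function $F$ on $\interior\K$ is {\em self-concordant} if it tends to infinity at the boundary and $|D^3F(\y)[\h,\h,\h]|\le2(\h^\top\nabla^2F(\y)\h)^{3/2}$ for all $\y$ and $\h$. Since $\K$ is bounded, its Hessian is then positive definite. Adding a convex quadratic preserves self-concordance. A self-concordant function $\beta$ is a {\em $\vartheta$-self-concordant barrier}, where $\vartheta\ge1$, if in addition $|\nabla\beta(\y)^\top\h|\le\sqrt\vartheta\,\|\h\|_\y$ for all $\y$ and $\h$.

\subsection*{The Dikin ellipsoid and the Newton step.}
We rely on the following standard facts \cite[Section 4.1]{Nes}.

\begin{Prop}\label{prop:known}
Let $F$ be self-concordant, $\y\in\interior\K$, $\h\in\reals^n$ and $\lambda=\|\h\|_{\nabla^2F(\y)}$.
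\begin{enumerate}
\item[(i)] If $\lambda<1$, then $\y+\h\in\interior\K$ and $F(\y+\h)\le F(\y)+\nabla F(\y)^\top\h-\lambda-\ln(1-\lambda)$.
\item[(ii)] If $\y+\h\in\interior\K$, then
\[ F(\y+\h)\ge F(\y)+\nabla F(\y)^\top\h+\lambda-\ln(1+\lambda),\qquad
[\nabla F(\y+\h)-\nabla F(\y)]^\top\h\ge\frac{\lambda^2}{1+\lambda}. \]
\item[(iii)] If $\h=-[\nabla^2F(\y)]^{-1}\nabla F(\y)$ and $\lambda<1$, then
$\|\nabla F(\y+\h)\|_{[\nabla^2F(\y+\h)]^{-1}}\le\lambda^2/(1-\lambda)^2$.
\end{enumerate}
\end{Prop}

The next two propositions are variants of familiar estimates, which we prove in the form needed. For $\y\in\interior\K$ and $\bu\in\K$, put
\[ p(\y,\bu)=\nabla\beta(\y)^\top(\y-\bu). \]

\begin{Prop}\label{prop:p}
We have $p(\y,\bu)\ge-\vartheta$ and $\|\bu-\y\|_\y\le4\vartheta+p(\y,\bu)$. If $\bu\in\interior\K$ and $\nu\ge\vartheta$, then
\begin{equation}\label{eq:exp}
 \nu+p(\y,\bu)\ge\nu\, e^{(\beta(\y)-\beta(\bu))/\nu}.
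\end{equation}
\end{Prop}
\begin{proof}
The Hessian of $e^{-\beta/\nu}$ is a positive multiple of $\nabla\beta\nabla\beta^\top-\nu\nabla^2\beta$, so this function is concave. Comparing its value at $\bu$ with its tangent at $\y$ gives \eqref{eq:exp}. With $\nu=\vartheta$ we get $p(\y,\bu)\ge-\vartheta$, and continuity extends this to all $\bu\in\K$.

Now let $\z=(\y+\bu)/2$ and $\lambda=\frac12\|\bu-\y\|_\y$. By Proposition~\ref{prop:known}(ii),
\[ \lambda-1\le\frac{\lambda^2}{1+\lambda}\le[\nabla\beta(\z)-\nabla\beta(\y)]^\top(\z-\y)
=-p(\z,\bu)+\tfrac12p(\y,\bu)\le\vartheta+\tfrac12p(\y,\bu). \]
Since $\vartheta\ge1$, this gives $2\lambda\le4\vartheta+p(\y,\bu)$.
\end{proof}

In particular, if $\|\nabla\beta(\x_1)\|_{[\nabla^2\beta(\x_1)]^{-1}}\le\frac12$, then $p(\x_1,\bu)\le\frac12(4\vartheta+p(\x_1,\bu))$, so \eqref{eq:sigma} holds with $\sigma=4\vartheta$.

\begin{Prop}\label{prop:cert}
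Let $\eta,\mu>0$, let $q$ be a quadratic function with Hessian $\bI/\eta$, and let $\y\in\interior\K$. Put $\bM=\nabla^2\beta(\y)+\bI/(\eta\mu)$ and $\e=\nabla q(\y)/\mu+\nabla\beta(\y)$. If $\|\e\|_{\bM^{-1}}\le\frac12$, then for all $\bu\in\K$,
\[ q(\bu)\ge q(\y)+\mu\left(\tfrac12p(\y,\bu)-3\vartheta\right). \]
\end{Prop}
\begin{proof}
Write $p=p(\y,\bu)$ and $w=\|\bu-\y\|/\sqrt{\eta\mu}$. By Proposition~\ref{prop:p}, $\|\bu-\y\|_\bM\le4\vartheta+p+w$. Hence
\[ \frac{q(\bu)-q(\y)}\mu=\e^\top(\bu-\y)+p+\frac{w^2}2
\ge\frac p2-2\vartheta+\frac{w^2-w}2\ge\frac p2-2\vartheta-\frac18.\qedhere \]
\end{proof}

\section{Algorithm and regret bounds}\label{sec:main}

\subsection{The algorithm and its performance.}
The parameters are an accuracy $\eps\in(0,1]$, a learning rate $\eta>0$ and an initial weight $\mu_1>0$. Let
\[ \alpha=1+\eps,\qquad r=\eps/50,\qquad \nu=\vartheta/r . \]
The history up to round $t$ is summarized by the quadratic function
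\begin{equation}\label{eq:q}
 q_t(\bu)=\frac{\|\bu-\x_1\|^2}{2\eta}+\mu_1\,p(\x_1,\bu)
 +\sum_{j=1}^t\Big[\g_j^\top(\bu-\x_j)+\frac{\alpha\eta}2\|\g_j\|^2\Big].
\end{equation}
A lower bound on $q_t$ over $\K$ is an upper bound on the regret. The algorithm needs only $\nabla q_t$, for which it stores the sum of the gradients.

The rounds are divided into {\em epochs}. Epoch $k$ has an anchor $\y_k$, a barrier weight $\mu_k$, and a matrix and norm
\[ \bM_k=\nabla^2\beta(\y_k)+\frac{\bI}{\eta\mu_k},\qquad \|\s\|_k=\|\s\|_{\bM_k^{-1}} . \]

\begin{algorithm}[H]\caption{Lazy over-relaxed interior-point method}\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $k=1$, $\y_1=\x_1$ and $\s=\mathbf 0$. Evaluate $\beta$ at $\y_1$ and invert $\bM_1$.
\FOR{$t=1,\ldots,T$}
\STATE Play $\x_t=\y_k-\alpha\bM_k^{-1}\s$, receive $\g_t$, and set $\s\leftarrow\s+\g_t/\mu_k$.
\IF{$\|\s\|_k\ge r$}
\STATE Take the Newton step $\y_{k+1}=\y_k-\bM_k^{-1}[\nabla q_t(\y_k)/\mu_k+\nabla\beta(\y_k)]$, and evaluate $\beta$ at $\y_{k+1}$.
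\STATE Set $\delta_k=[15r^3+\beta(\y_k)-\beta(\y_{k+1})]/\nu$ and $\mu_{k+1}=\max\{\mu_1,(1+\delta_k)\mu_k\}$.
\STATE Invert $\bM_{k+1}$, and set $\s\leftarrow\mathbf 0$ and $k\leftarrow k+1$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

An evaluation made after round $t$ is charged to round $t+1$; one made after round $T$ can be omitted. Thus there is at most one evaluation and one inversion per round. The rest of a round is dominated by the product $\bM_k^{-1}\s$, which serves both for the test and for the next play.

\begin{theorem}\label{thm:main}
Let $T\ge2$, and put
\[ B=\frac{14\,\vartheta\ln T}{r^3}+\frac{2\sigma}{r^2},\qquad
\eta=\frac{\Delta}{G\sqrt{\alpha T+B}},\qquad \mu_1=\frac{\eta G^2}{r^2}. \]
Suppose that $\alpha T+B\le T^2$. Then Algorithm~\ref{alg:main} plays only interior points of $\K$, and for every $\bu\in\K$,
\[ R(\bu)\le G\Delta\sqrt{(1+\eps)T+B}. \]
It makes at most $r^{-4}\vartheta\ln T$ evaluations and inversions in total. In particular, for $\eps=1$ the regret is $O(G\Delta\sqrt{T+\vartheta\log T+\sigma})$ and the number of evaluations is $O(\vartheta\log T)$.
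\end{theorem}

The hypothesis on $T$ costs nothing: when it fails, playing $\x_1$ throughout meets the same bounds. We have not optimized the numerical constants.

We analyze a slightly more general scheme, which is needed in Section~\ref{sec:adaptive}. The test $\|\s\|_k\ge r$ may be skipped in some rounds, provided that it is performed at least once in every $b$ consecutive rounds, and that
\begin{equation}\label{eq:cond}
 \mu_1\ge b^2\eta G^2/r^2 .
\end{equation}
Theorem~\ref{thm:main} has $b=1$. Condition \eqref{eq:cond} is assumed for the rest of this section.

Let $t_k$ be the number of rounds played before epoch $k$, so that $t_1=0$. Define
\[ \s_{k,t}=\frac1{\mu_k}\sum_{t_k<j\le t}\g_j,\qquad
\e_k=\frac{\nabla q_{t_k}(\y_k)}{\mu_k}+\nabla\beta(\y_k),\qquad A_k=q_{t_k}(\y_k). \]
By \eqref{eq:q}, $\e_1=\mathbf 0$ and $A_1=0$. An epoch is {\em completed} if it ends with a Newton step. For such an epoch, let $\s_k=\s_{k,t_{k+1}}$ and $F_k=q_{t_{k+1}}/\mu_k+\beta$. The function $F_k$ is self-concordant, and
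\[ \nabla F_k(\y_k)=\e_k+\s_k,\qquad\nabla^2F_k(\y_k)=\bM_k . \]
So $\y_{k+1}$ is the Newton iterate of $F_k$ from $\y_k$. We denote the length of this step by
$\lambda_k=\|\y_{k+1}-\y_k\|_{\bM_k}=\|\e_k+\s_k\|_k$.

\subsection{Validity.}
We begin by showing that the plays are feasible, and that one Newton step per epoch keeps the anchor nearly centered.

\begin{Prop}\label{prop:valid}
For every epoch $k$, we have $\y_k\in\interior\K$ and $\|\e_k\|_k\le8r^2$. Every round $t$ of the epoch satisfies $\|\s_{k,t}\|_k\le2r$ and $\x_t\in\interior\K$. If the epoch is completed, then $\lambda_k\le2.2r$ and $|\delta_k|\le2.4r^2/\sqrt\vartheta$.
\end{Prop}
\begin{proof}
The first assertion holds for $k=1$. We assume it for $k$, derive the others, and then prove it for $k+1$. Recall that $r\le1/50$.

Since $\bM_k^{-1}\preceq\eta\mu_k\bI$ and $\mu_k\ge\mu_1$, condition \eqref{eq:cond} gives
\begin{equation}\label{eq:onestep}
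 \|\g_t/\mu_k\|_k\le\|\g_t\|\sqrt{\eta/\mu_k}\le G\sqrt{\eta/\mu_1}\le r/b .
\end{equation}
The norm of $\s$ is below $r$ at the start of the epoch and after each test that does not end it. At most $b$ gradients are added before the next test, so $\|\s_{k,t}\|_k\le2r$. Therefore
$\|\x_t-\y_k\|_{\y_k}\le\|\x_t-\y_k\|_{\bM_k}\le2\alpha r<1$, and $\x_t\in\interior\K$ by Proposition~\ref{prop:known}(i).

Suppose that the epoch is completed. Then $\lambda_k\le2r+8r^2\le2.2r$, and so $\y_{k+1}\in\interior\K$. By convexity, Proposition~\ref{prop:known}(i), and the inequality $-\lambda-\ln(1-\lambda)\le\lambda^2$ on $[0,\frac12]$,
\[ |\beta(\y_{k+1})-\beta(\y_k)|\le\sqrt\vartheta\,\lambda_k+\lambda_k^2\le2.3r\sqrt\vartheta . \]
Since $15r^3\le0.1r$ and $\nu=\vartheta/r$, it follows that $|\delta_k|\le2.4r^2/\sqrt\vartheta$.

Let $\kappa=\mu_k/\mu_{k+1}$. Because $\mu_1\le\mu_k$, the weight $\mu_{k+1}$ lies between $\mu_k$ and $(1+\delta_k)\mu_k$. Hence $|\kappa-1|\le2.5r^2/\sqrt\vartheta\le10^{-3}$. From the definitions,
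\[ \e_{k+1}=\kappa\nabla F_k(\y_{k+1})+(1-\kappa)\nabla\beta(\y_{k+1}),\qquad
\bM_{k+1}\succeq\min\{1,\kappa\}\,\nabla^2F_k(\y_{k+1}). \]
Also, $\bM_{k+1}\succeq\nabla^2\beta(\y_{k+1})$ implies $\|\nabla\beta(\y_{k+1})\|_{k+1}\le\sqrt\vartheta$. Proposition~\ref{prop:known}(iii) now yields
\[ \|\e_{k+1}\|_{k+1}\le1.001\Big(\frac{\lambda_k}{1-\lambda_k}\Big)^2+|1-\kappa|\sqrt\vartheta
\le5.4r^2+2.5r^2\le8r^2.\qedhere \]
\end{proof}

\subsection{The profit from an epoch.}
The next proposition is where the factor $\alpha>1$ is used. The extra reward is of second order in $\|\s_k\|_k$, while the error from using a fixed matrix is of third order.

\begin{Prop}\label{prop:profit}
For every round $t$ of epoch $k$,
\begin{equation}\label{eq:within}
 q_t(\y_k)\ge A_k+\frac{\alpha\mu_k}2\|\s_{k,t}\|_k^2 .
\end{equation}
If the epoch is completed, then $A_{k+1}-A_k\ge\nu\mu_k\delta_k$.
\end{Prop}
\begin{proof}
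In a round $j$ of the epoch, $\y_k-\x_j=\alpha\bM_k^{-1}\s_{k,j-1}$. By the first inequality in \eqref{eq:onestep},
\begin{align*}
 q_j(\y_k)-q_{j-1}(\y_k)&=\alpha\,\g_j^\top\bM_k^{-1}\s_{k,j-1}+\frac{\alpha\eta}2\|\g_j\|^2\\
 &\ge\alpha\mu_k\Big[(\g_j/\mu_k)^\top\bM_k^{-1}\s_{k,j-1}+\tfrac12\|\g_j/\mu_k\|_k^2\Big]
 =\frac{\alpha\mu_k}2\Big[\|\s_{k,j}\|_k^2-\|\s_{k,j-1}\|_k^2\Big].
\end{align*}
Summation gives \eqref{eq:within}.

For a completed epoch, Proposition~\ref{prop:known}(ii) and the inequality $\ln(1+\lambda)\le\lambda-\lambda^2/2+\lambda^3/3$ give
\[ F_k(\y_{k+1})\ge F_k(\y_k)-\lambda_k^2+\lambda_k-\ln(1+\lambda_k)
\ge F_k(\y_k)-\frac{\lambda_k^2}2\Big(1+\frac{2\lambda_k}3\Big). \]
The epoch ended with $\|\s_k\|_k\ge r$, so $\lambda_k\le\|\s_k\|_k+8r^2\le(1+8r)\|\s_k\|_k$. Together with $\lambda_k\le2.2r$, this implies
\[ \lambda_k^2\Big(1+\frac{2\lambda_k}3\Big)\le(1+8r)^2(1+1.5r)\|\s_k\|_k^2\le(1+20r)\|\s_k\|_k^2 . \]
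We have $F_k(\y_{k+1})=A_{k+1}/\mu_k+\beta(\y_{k+1})$. By \eqref{eq:within}, $F_k(\y_k)\ge A_k/\mu_k+\beta(\y_k)+\frac\alpha2\|\s_k\|_k^2$. Since $\alpha=1+50r$, we conclude that
\[ \frac{A_{k+1}-A_k}{\mu_k}+\beta(\y_{k+1})-\beta(\y_k)\ge\frac{\alpha-1-20r}2\,\|\s_k\|_k^2\ge15r^3 . \]
By the definition of $\delta_k$, this is the claim.
\end{proof}

\subsection{A bound dependent on a potential function.}
The weight $\mu_k$ need not increase in every epoch. The quantity that does increase is
\[ P_k=\nu\ln(\mu_k/\mu_1)+\beta(\y_k)-\beta(\x_1). \]

\begin{Prop}\label{prop:potential}
For every epoch $k$, we have $P_k\ge9r^3(k-1)$ and $A_k\ge\nu(\mu_k-\mu_1)-\mu_1P_k$.
\end{Prop}
\begin{proof}
For $k=1$ both are equalities. For a completed epoch, let $\zeta_k=\nu[\mu_{k+1}-(1+\delta_k)\mu_k]\ge0$. If $\zeta_k>0$, then $\mu_{k+1}=\mu_1$. So in either case the inequality $\ln x\ge1-1/x$ gives
\[ \nu\ln\frac{\mu_{k+1}}{(1+\delta_k)\mu_k}\ge\frac{\zeta_k}{\mu_1}. \]
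By Proposition~\ref{prop:valid}, $\ln(1+\delta_k)\ge\delta_k-\delta_k^2$ and $\nu\delta_k^2\le6r^3$. Hence
\[ P_{k+1}-P_k\ge\nu\delta_k-6r^3+\frac{\zeta_k}{\mu_1}+\beta(\y_{k+1})-\beta(\y_k)=9r^3+\frac{\zeta_k}{\mu_1}. \]
By this and Proposition~\ref{prop:profit},
\[ A_{k+1}-A_k\ge\nu\mu_k\delta_k=\nu(\mu_{k+1}-\mu_k)-\zeta_k\ge\nu(\mu_{k+1}-\mu_k)-\mu_1(P_{k+1}-P_k). \]
Both claims follow by summation.
\end{proof}

An upper bound on $P_k$ will now control both the number of epochs and the regret.

\begin{theorem}\label{thm:general}
Suppose that \eqref{eq:cond} holds and $\eta G\le\Delta$. Let $\Lambda=\ln\big(21+8G\Delta T/(\nu\mu_1)\big)$. Then for all $t\le T$ and $\bu\in\K$,
\[ \sum_{j=1}^t\g_j^\top(\x_j-\bu)\le\frac{\Delta^2}{2\eta}+\frac{\alpha\eta G^2T}2+\mu_1\big(\sigma+\nu(1+\Lambda)\big), \]
and the number of Newton steps is at most
\[ \min\Big\{\frac{\vartheta\Lambda}{9r^4},~\frac{GT}r\sqrt{\frac\eta{\mu_1}}\Big\}. \]
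\end{theorem}
\begin{proof}
Let $k$ be any epoch that the algorithm opens, and let $t$ be either $t_k$ or a round of this epoch. Then $q_t(\y_k)\ge A_k$ by \eqref{eq:within}. Moreover, $\nabla q_t(\y_k)/\mu_k+\nabla\beta(\y_k)=\e_k+\s_{k,t}$, and $\|\e_k+\s_{k,t}\|_k\le2.2r\le\frac12$. Propositions~\ref{prop:cert} and~\ref{prop:potential}, with $\nu\ge6\vartheta$, give for all $\bu\in\K$
\begin{equation}\label{eq:key}
 q_t(\bu)\ge A_k+\mu_k\big(\tfrac12p(\y_k,\bu)-3\vartheta\big)
 \ge\frac{\mu_k}2\big(\nu+p(\y_k,\bu)\big)-\mu_1(\nu+P_k).
\end{equation}

We apply \eqref{eq:key} first at $\bu=\x_1$. Put $\xi=P_k/\nu$. By \eqref{eq:exp}, $\mu_k(\nu+p(\y_k,\x_1))\ge\nu\mu_1e^\xi$. By \eqref{eq:q} and $\alpha\le2$, we have $q_t(\x_1)\le G\Delta T+\eta G^2T\le2G\Delta T$. Therefore
\[ \tfrac12e^\xi-1-\xi\le\frac{2G\Delta T}{\nu\mu_1}. \]
If $\xi\ge3$, then $1+\xi\le e^\xi/4$, and so $e^\xi\le8G\Delta T/(\nu\mu_1)$. If $\xi<3$, then $e^\xi<21$. In both cases,
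\begin{equation}\label{eq:Pbound}
 P_k\le\nu\Lambda .
\end{equation}
Proposition~\ref{prop:potential} now gives $k-1\le\nu\Lambda/(9r^3)$, which is the first bound on the number of Newton steps. The second holds because, by \eqref{eq:onestep}, a completed epoch lasts at least $(r/G)\sqrt{\mu_1/\eta}$ rounds.

Finally, $\nu+p(\y_k,\bu)\ge0$ for every $\bu\in\K$. So \eqref{eq:key} and \eqref{eq:Pbound} imply $q_t(\bu)\ge-\mu_1\nu(1+\Lambda)$. Substituting \eqref{eq:q} and using \eqref{eq:sigma} gives the regret bound.
\end{proof}

\subsection{The final regret bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The chosen parameters satisfy $\eta G\le\Delta$, and \eqref{eq:cond} with $b=1$. The plays are interior by Proposition~\ref{prop:valid}. Since
\[ \frac{8G\Delta T}{\nu\mu_1}=\frac{8r^3\,T\sqrt{\alpha T+B}}\vartheta\le T^2, \]
we have $1+\Lambda\le1+\ln(21+T^2)\le7\ln T$. Theorem~\ref{thm:general} gives
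\[ R(\bu)\le\frac{\Delta^2}{2\eta}+\frac{\eta G^2}2(\alpha T+B)=G\Delta\sqrt{\alpha T+B}. \]
Including the initial one, the number of evaluations is at most $1+7\vartheta\ln T/(9r^4)\le r^{-4}\vartheta\ln T$. Each is accompanied by one inversion.
\end{proof}

\paragraph{Remark.}
For a polytope with $m$ facets and its logarithmic barrier, $\vartheta=m$ and an evaluation takes $O(mn^2)$ operations. For fixed $\eps$, the whole game then takes $O(n^2T+m^2n^2\log T)$ operations. The term linear in $T$ does not depend on the number of facets.

\section{Regret on every interval}\label{sec:adaptive}

To obtain an adaptive algorithm, we restart Algorithm~\ref{alg:main} on blocks of geometrically increasing lengths, as in \cite{HS,DGS}, and merge the time scales one at a time, as in \cite{KP,DM}. The two counts in Theorem~\ref{thm:general} handle the long and the short blocks, respectively.

\begin{theorem}\label{thm:adaptive}
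There is an absolute constant $C$ with the following property. Let $T\ge2$, let $\theta=\vartheta+\sigma$, and let $\tau$ be a positive integer with $\tau^2\ge T+C\theta\ln^7T$. Then there is a deterministic algorithm that plays interior points of $\K$ and has $R_I(\bu)=O(G\Delta\tau)$ for every interval $I$ and every $\bu\in\K$. It makes at most one evaluation per round, and
\[ O\Big(\frac{T\sqrt\theta}\tau\,\ln^{7/2}(2\theta)\Big) \]
evaluations in total. It performs one inversion per evaluation, $O(\log T)$ further inversions at the start, and $O(n^2\log T)$ other operations per round.
\end{theorem}
\begin{proof}
Rescale so that $G=\Delta=1$. If $\tau\ge T$, play $\x_1$ throughout. Otherwise let $J=\lceil\log_2(T/\tau)\rceil$. For $i=0,\ldots,J$, cut the rounds into consecutive {\em blocks of level $i$}, of length $L_i=2^i\tau$; the last block may be shorter. There are at most $2^{J-i}$ such blocks, and $T\le L_J<2T$.

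{\em The levels.} For $1\le i\le J$, run Algorithm~\ref{alg:main} afresh from $\x_1$ on each block of level $i$, and call its plays $\x^i_t$. Regard $\beta$ as a $\theta$-self-concordant barrier, take $\eps=1$, so that $\nu=50\theta$, and set
\[ \eta=\frac1{\sqrt{L_i}+\tau/i^2},\qquad\mu_1=\frac\tau{\nu i^3}. \]
Level $i$ performs its test only in the rounds $t\equiv i\pmod J$, so no two levels take a Newton step in the same round. The evaluation at $\x_1$ and the first inverse of each level are computed once and stored.

We have $\eta\le1$ and $\eta/\mu_1\le\nu i^5/\tau^2$. Thus \eqref{eq:cond} holds with $b=J$ when $\tau^2\ge\nu J^7/r^2$, which a suitable $C$ ensures. Apply Theorem~\ref{thm:general} with horizon $L_i$, for which $\Lambda=\ln(21+8\cdot2^ii^3)=O(i)$. On any initial segment of a block, the linear regret of level $i$ is at most
\[ \rho_i=O\big(\sqrt{L_i}+\tau/i^2\big), \]
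and each block takes $O(\min\{\theta i,\,2^i\sqrt\theta\,i^{5/2}\})$ Newton steps. The total number of Newton steps is therefore
\[ O\Big(\frac T\tau\sum_{i\ge1}\min\big\{\theta\,i\,2^{-i},\ \sqrt\theta\,i^{5/2}\big\}\Big). \]
Use the second term for $i\le i_0=\lceil\log_2(2\theta)\rceil$ and the first for $i>i_0$. The sum is then $O(\sqrt\theta\,i_0^{7/2})$, as required.

{\em Merging the levels.} Define
\[ \z^0_t=\x_1,\qquad\z^i_t=(1-\omega^i_t)\,\z^{i-1}_t+\omega^i_t\,\x^i_t\quad(1\le i\le J). \]
The algorithm plays $\z^J_t$ and passes the subgradient $\g_t$ at that point to all levels. This is legitimate because the analysis in Section~\ref{sec:main} uses only that $\|\g_t\|\le G$. The weights start at $\omega^i_1=0$, and $\omega^i_{t+1}$ is the point of $[0,1]$ nearest to $\omega^i_t-\gamma_ic^i_t$, where
\[ c^i_t=\g_t^\top(\x^i_t-\z^{i-1}_t)\in[-2,2],\qquad\gamma_i=1/(2\sqrt{L_i}). \]
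For every $\omega\in[0,1]$,
\[ c^i_t(\omega^i_t-\omega)\le\frac{(\omega^i_t-\omega)^2-(\omega^i_{t+1}-\omega)^2}{2\gamma_i}+2\gamma_i . \]
Sum this over an interval $I$ of length at most $L_i$, with $\omega=0$ and with $\omega=1$. We obtain
\begin{equation}\label{eq:merge}
 \sum_{t\in I}\g_t^\top\z^i_t\le\min\Big\{\sum_{t\in I}\g_t^\top\z^{i-1}_t,\ \sum_{t\in I}\g_t^\top\x^i_t\Big\}+2\sqrt{L_i}.
\end{equation}

Let $V_i$ be the largest linear regret of the points $\z^i_t$, against any $\bu\in\K$, on an interval contained in a block of level $i$. Let $U_i$ be the same maximum over initial segments of such blocks. Empty intervals are allowed, so $0\le U_i\le V_i$. Clearly $V_0\le\tau$, and \eqref{eq:merge} gives $U_i\le\rho_i+2\sqrt{L_i}$ for $i\ge1$.

An interval in a block of level $i$ splits into an interval in a block of level $i-1$ and a possibly empty initial segment of the next such block. So \eqref{eq:merge} also gives $V_i\le V_{i-1}+U_{i-1}+2\sqrt{L_i}$. Hence
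\[ V_J\le2\tau+\sum_{i=1}^J\big(\rho_i+4\sqrt{L_i}\big)=O(\tau+\sqrt T)=O(\tau). \]
Level $J$ has a single block, so this bounds the regret on every interval.
\end{proof}

\section{Lower bounds}

\subsection{The model and the bounds.}
Fix $n$, $T$ and $\vartheta$. An {\em instance} is a convex body in the unit ball of $\reals^n$, together with a $\vartheta$-self-concordant barrier for it that is minimized at the origin. The losses are linear, with gradients of norm at most one. Thus the origin is a starting point with $G=\Delta=1$ and $\sigma=0$.

The player learns about the instance only through evaluations. These may be made anywhere, and in any number per round. An evaluation outside the interior of the body reports only that fact. Other computation is unrestricted. The player is {\em valid} if its plays are feasible for every instance and every sequence of losses.

\begin{theorem}\label{thm:lower}
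Let $\vartheta\ge288$, $\tau\ge1$, $T\ge\tau\sqrt\vartheta$, $N\ge1$ and $n\ge\vartheta\ln(2N)$. Consider a valid deterministic player that never makes more than $N$ evaluations in total.
\begin{enumerate}
\item[(i)] If its regret is always at most $\tau$, then $\displaystyle N\ge\frac\vartheta{288}\log_2\frac T{\tau\sqrt\vartheta}$.
\item[(ii)] If its regret on every interval is always at most $\tau$, then $\displaystyle N\ge\frac{T\sqrt\vartheta}{144\,\tau}$.
\end{enumerate}
\end{theorem}

For $\tau=O(\sqrt T)$ and large $T\ge\vartheta^2$, these bounds are $\Omega(\vartheta\log T)$ and $\Omega(\sqrt{\vartheta T})$. As in the lower bounds for linear optimization oracles \cite{Agg,WGKT}, we use the requirement that a play be feasible on every instance consistent with the answers so far. As in \cite{Agg}, each phase uses a fresh sign vector that is poorly aligned with the points seen earlier. To carry this out for barriers, we need a way to hide a constraint from the evaluations.

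\subsection{Hiding a constraint.}
Let $m=\vartheta-1$, $a=2/\sqrt\vartheta$ and $\beta_0(\x)=-m\ln(1-\|\x\|^2)$. The function $-\ln(1-\|\x\|^2)$ is a $1$-self-concordant barrier for the unit ball \cite[Section 4.2]{Nes}, so the ball with $\beta_0$ is an instance.

\begin{Prop}\label{prop:hide}
Let $\vartheta\ge288$. For every unit vector $\bv$, there is an instance whose body is $\K_\bv=\{\x:\|\x\|\le1,\ \bv^\top\x\le2a\}$ and whose barrier coincides with $\beta_0$ on $\{\x:\|\x\|<1,\ \bv^\top\x<a\}$.
\end{Prop}
\begin{proof}
Let $\phi(s)=0$ for $s\le0$, and $\phi(s)=-\ln(1-s)-s-s^2/2-s^3/3$ for $0\le s<1$. On $[0,1)$,
\[ \phi'(s)=\frac{s^3}{1-s},\qquad
\phi''(s)=\frac1{(1-s)^2}-1-2s=\frac{3s^2-2s^3}{(1-s)^2},\qquad
\phi'''(s)=\frac2{(1-s)^3}-2 . \]
Hence $\phi$ is nonnegative, convex and $C^3$ on $(-\infty,1)$, and it satisfies $(\phi')^2\le\phi''$ and $|\phi'''|\le2(\phi''+3)^{3/2}$. Define
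\[ \beta_\bv(\x)=\beta_0(\x)+\phi(\bv^\top\x/a-1). \]
This function agrees with $\beta_0$ where required, is minimized at the origin, and tends to infinity at the boundary of $\K_\bv$.

Fix $\x\in\interior\K_\bv$ and $\h\in\reals^n$. Put $w=|\bv^\top\h|/a$, $X=\h^\top\nabla^2\beta_0(\x)\h$ and $Y=\phi''(\bv^\top\x/a-1)\,w^2$, so that $\h^\top\nabla^2\beta_\bv(\x)\h=X+Y$. Since $X\ge2m\|\h\|^2$ and $ma^2\ge3$, we have $3w^2\le X/2$. Using $m\ge8$, we get
\[ |D^3\beta_\bv(\x)[\h,\h,\h]|\le\frac2{\sqrt m}X^{3/2}+2(Y+3w^2)^{3/2}
\le2\Big(\frac X2\Big)^{3/2}+2\Big(Y+\frac X2\Big)^{3/2}\le2(X+Y)^{3/2}. \]
Finally, $|\nabla\beta_\bv(\x)^\top\h|\le\sqrt{mX}+\sqrt Y\le\sqrt{\vartheta(X+Y)}$ by the Cauchy--Schwarz inequality.
\end{proof}

\subsection{The adversary.}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Run the player on the unit ball with barrier $\beta_0$. An evaluation belongs to round $t$ if $\x_t$ is the first play that follows it. The losses are $f_t(\x)=-\bv_t^\top\x$ for unit vectors $\bv_t$, and we write $\bS_t=\bv_1+\cdots+\bv_t$. The vector $\bv_t$ stays constant during a {\em phase}. A phase begins in round $1$ and in every round to which an evaluation belongs. When a phase begins in round $t$, the adversary selects $\bv_t$ so that
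\[ \bv_t^\top\bS_{t-1}\ge0,\qquad\mbox{and}\qquad|\bv_t^\top\y|<a\ \mbox{ for each point $\y$ of the ball evaluated so far}. \]
Such a vector exists. Indeed, for $\bv$ uniform in $\{\pm1/\sqrt n\}^n$ and $\|\y\|\le1$, Hoeffding's inequality gives $\Pr(|\bv^\top\y|\ge a)\le2e^{-2n/\vartheta}<1/N$. A union bound gives the second condition, and a change of sign, if needed, gives the first.

In any round $t$, every point $\y$ of the ball that was evaluated before the play satisfies $\bv_t^\top\y<a$. So the instance of Proposition~\ref{prop:hide} for $\bv_t$ gives the same answers to all evaluations made so far. On that instance, with the same earlier losses, the player would also play $\x_t$. Validity therefore forces $\bv_t^\top\x_t\le2a$. Comparing with the best point of the ball, we see that the regret on the first $t$ rounds is at least
\begin{equation}\label{eq:lowreg}
 \|\bS_t\|-2at .
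\end{equation}

Because $\bv_t^\top\bS_{t-1}\ge0$ at the start of each phase, $\|\bS_t\|^2$ is at least the sum of the squared lengths of the phases, truncated at round $t$. If $N_I$ evaluations belong to the rounds of an interval $I\subseteq\{1,\ldots,t\}$, then $I$ meets at most $N_I+1$ phases. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:phases}
 \|\bS_t\|^2\ge\frac{|I|^2}{N_I+1}.
\end{equation}

(i) The adversary could switch to zero losses after any round, so \eqref{eq:lowreg} is at most $\tau$ for every $t$. For $t\ge\tau/a$ this gives $\|\bS_t\|\le3at=6t/\sqrt\vartheta$. Let $t$ be a power of two with $\tau/a\le t\le T$, and let $I=\{t/2+1,\ldots,t\}$. By \eqref{eq:phases}, $N_I+1\ge\vartheta/144$, and hence $N_I\ge\vartheta/288$. These intervals are disjoint, and there are at least $\log_2(aT/\tau)-1=\log_2(T/(\tau\sqrt\vartheta))$ of them.

(ii) Cut the horizon into blocks of length $\ell=\lceil\tau/a\rceil\le\tau\sqrt\vartheta$. At the start of each block, the adversary resets $\bS$ to zero and begins a new phase. Then \eqref{eq:lowreg} and \eqref{eq:phases} apply within each block, and for a full block $I$ they give
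\[ \frac\ell{\sqrt{N_I+1}}\le\tau+2a\ell\le\frac{6\ell}{\sqrt\vartheta}. \]
Thus $N_I\ge\vartheta/36-1\ge\vartheta/72$. The number of full blocks is $\lfloor T/\ell\rfloor\ge T/(2\tau\sqrt\vartheta)$, and the claim follows.
\end{proof}

\paragraph{Remark.}
Theorem~\ref{thm:lower} concerns deterministic players that know $\K$ only through its barrier. We make no claim about randomized players, or about players that use an explicit description of $\K$. Within this model, adaptivity has an exponential price: for regret $O(\sqrt T)$, it raises the number of evaluations needed from logarithmic in $T$ to order $\sqrt T$.

\begin{thebibliography}{99}
\bibitem{ABRT} J.~Abernethy, P.~Bartlett, A.~Rakhlin and A.~Tewari. Optimal strategies and minimax lower bounds for online convex games. In {\em COLT}, 2008.
\bibitem{AHR08} J.~Abernethy, E.~Hazan and A.~Rakhlin. Competing in the dark: An efficient algorithm for bandit linear optimization. In {\em COLT}, 2008.
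\bibitem{Agg} V.~Aggarwal. Sharp oracle--regret tradeoffs for projection-free online convex optimization. arXiv:2610.00254, 2026.
\bibitem{DGS} A.~Daniely, A.~Gonen and S.~Shalev-Shwartz. Strongly adaptive online learning. In {\em ICML}, 2015.
\bibitem{DM} A.~Daniely and Y.~Mansour. Competitive ratio versus regret minimization: achieving the best of both worlds. arXiv:1904.03602, 2019.
\bibitem{GK} D.~Garber and B.~Kretzu. New projection-free algorithms for online convex optimization with adaptive regret guarantees. In {\em COLT}, 2022.
\bibitem{GM} K.~Gatmiry and Z.~Mhammedi. Projection-free online convex optimization via efficient Newton iterations. arXiv:2306.11121, 2023.
\bibitem{HM} E.~Hazan and N.~Megiddo. An efficient interior-point method for online convex optimization. arXiv:2307.11668, 2023.
\bibitem{HS} E.~Hazan and C.~Seshadhri. Efficient learning algorithms for changing environments. In {\em ICML}, 2009.
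\bibitem{KP} M.~Kapralov and R.~Panigrahy. Prediction strategies without loss. arXiv:1008.3672, 2010.
\bibitem{Kar} N.~Karmarkar. A new polynomial-time algorithm for linear programming. {\em Combinatorica}, 4:373--395, 1984.
\bibitem{Mh} Z.~Mhammedi. Online convex optimization with a separation oracle. arXiv:2410.02476, 2024.
\bibitem{MG} Z.~Mhammedi and K.~Gatmiry. Quasi-Newton steps for efficient online exp-concave optimization. arXiv:2211.01357, 2022.
\bibitem{Nes} Yu.~Nesterov. {\em Introductory Lectures on Convex Optimization: A Basic Course}. Kluwer, 2004.
\bibitem{MS} M.~Streeter and H.~B.~McMahan. No-regret algorithms for unconstrained online convex optimization. In {\em NIPS}, 2012.
\bibitem{WGKT} J.~Weibel, P.~Gaillard, W.~M.~Koolen and A.~Taylor. An $\Omega(T^{3/4})$ lower bound for projection-free online learning with linear minimization oracles. arXiv:2610.37845, 2026.
\bibitem{Zink} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In {\em ICML}, 2003.
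\end{thebibliography}

\end{document}
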